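\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title[$\ell_p$-based learning on $k$-NN graphs with fixed $k$]{Convergence rates for $\ell_p$-based semi-supervised learning on $k$-nearest neighbor graphs with large fixed $k$}
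\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The continuum theory of $\ell_p$-based semi-supervised learning with $p>2$ requires the degrees of the graph to grow with the number $n$ of data points, while in practice one uses a $k$-nearest neighbor ($k$-NN) graph with $k$ fixed. We prove convergence rates for fixed $k$. We consider the variational $p$-Laplacian, $2\leq p<\infty$, on the giant component of a symmetrized $k$-NN graph with self-tuned edge weights that are bounded below. The data have a positive Lipschitz density $\rho$ on the flat torus of dimension $d\geq 2$, and $k$ is any fixed integer above a dimensional constant.

We show that, away from the labels, graph $p$-harmonic functions are approximated at an algebraic rate by solutions of $\Div(\rho^{1-p/d}|\nabla u|^{p-2}\nabla u)=0$, and are Lipschitz continuous down to a polylogarithmic multiple of the interpoint distance. For $p>d$ and finitely many separated labels, this gives an algebraic rate of uniform convergence. When $p$ is sufficiently close to $d$, the rate is $n^{-(p-d)/(d(p-1))}$ up to logarithms, and it is optimal in the worst case over the labels. The main step is a quantitative stochastic homogenization estimate for a degenerate convex energy. We obtain it without linearizing the equation, by deducing the concentration of minimizers from the concentration of minimum values.
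\end{abstract}

\maketitle

\section{Introduction}

In graph-based semi-supervised learning, one is given a weighted graph on a data set and labels $g$ on a small subset $\mO$ of the vertices, and the goal is to label the other vertices. The harmonic extension of $g$ \cite{ZGL} becomes almost constant when $\mO$ is very small. El Alaoui et al.\ \cite{EA} proposed to minimize instead
\begin{equation}\label{eq:Jp}
J_p(u)=\frac{1}{2p}\sum_{x,y}w_{xy}|u(x)-u(y)|^p\quad\text{subject to } u=g \text{ on }\mO,
\end{equation}
with $p$ larger than the dimension $d$ of the data. At each unlabeled vertex $x$ the minimizer is \emph{$p$-harmonic}, that is,
\[\sum_y w_{xy}|u(y)-u(x)|^{p-2}(u(y)-u(x))=0.\]
On random geometric graphs with degrees much larger than $\log n$, Slep\v{c}ev and Thorpe \cite{ST} determined when \eqref{eq:Jp} has a well-posed continuum limit. Calder \cite{Ca} treated the game-theoretic version of the method on denser graphs.

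Flores, Calder and Lerman \cite{FCL} stressed that applications use $k$-NN graphs, and that the limiting equation on these graphs depends on the data density in a different way. Their analysis, which concerns the game-theoretic operator, is based on pointwise consistency and needs $k$ to exceed $n^{2/(d+2)}$. Their experiments use $k=10$. The other results on $k$-NN graphs, for $p=1$ \cite{GT} and $p=2$ \cite{CGT}, require $k$ to grow at least logarithmically. A similar growth of the degrees is needed in the rates for $p=\infty$ in \cite{BCR1,BCR2} and in the Lipschitz estimates for $p=2$ in \cite{CGTL}.

When $k$ is fixed there is no pointwise consistency. The neighborhood of a vertex stays random, the graph has holes and small components, and the continuum limit is a problem in stochastic homogenization. Qualitative results of this kind are available for convex energies \cite{DM}, for stochastic lattices \cite{ACG}, for the Dirichlet energy on planar Poisson clouds \cite{BC}, and for the graph distance on supercritical geometric graphs \cite{DGM}. For $p=2$, Armstrong and Venkatraman \cite{AV} proved rates and large-scale regularity on geometric graphs over Poisson clouds, following work of Armstrong and Dario \cite{AD} on percolation clusters. Their result is the closest to ours.

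For $p>2$ the obstacle is that the equation degenerates wherever the gradient vanishes. The quantitative theory of nonlinear homogenization assumes uniform ellipticity \cite{AS,FN}, or $p$-growth together with nondegeneracy at the origin \cite{CG}. We are not aware of an earlier algebraic rate for the $p$-Laplacian itself in a random medium. In this paper we prove such a rate on $k$-NN graphs and apply it to \eqref{eq:Jp}.

\subsection{Main results and contributions}

We make the following assumptions throughout. Let $d\geq 2$ and $2\leq p<\infty$. The vertices are $n$ independent samples from a positive Lipschitz density $\rho$ on $\T^d=\R^d/\Z^d$. Writing $\eps_k(x)$ for the distance from $x$ to the $k^{\rm th}$ nearest of the other points, we use the symmetrized weights
\begin{equation}\label{eq:w}
w_{xy}=\eta\left(\frac{|x-y|}{\max\{\eps_k(x),\eps_k(y)\}}\right).
\end{equation}
Here $\eta$ is nonincreasing, vanishes on $(1,\infty)$, and satisfies $0<\eta(1)\leq\eta(0)\leq 1$. This is the construction of \cite{FCL}, except that their kernel vanishes continuously at $1$. Our assumption covers the unweighted graph and self-tuned Gaussian weights on the $k$-NN edges. The integer $k$ is fixed, and $k\geq k_0(d)$, where $k_0(d)$ is given by Lemma \ref{lem:regular}.

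We set $\eps=n^{-1/d}$, and say that an event holds \emph{with high probability} if it fails with probability at most $C\exp(-c\log^2 n)$. With high probability, one component $\cC_n$ of the graph comes within $2\eps\log^2 n$ of every point, and all other components have diameter less than $2\eps\log^2n$. We pose \eqref{eq:Jp} on $\cC_n$. The continuum energy and its Euler--Lagrange equation are
\begin{equation}\label{eq:pde}
\int_{\T^d}\rho^{1-p/d}|\nabla u|^p\,dx\qquad\text{and}\qquad \Div\big(\rho^{1-p/d}|\nabla u|^{p-2}\nabla u\big)=0 .
\end{equation}
The constants $C,c>0$ and the exponent $\beta>0$ below depend on $d,p,k,\eta,\rho$, and not on $n$. The exponent $\beta$ stays bounded below when $p$ ranges over a bounded set.

\subsubsection{Rates with finitely many labels}

Fix $d_0\in(0,\frac14]$, on which $C$ and $c$ may also depend. We call $(\mO,g)$ \emph{admissible} if $\mO\subset\cC_n$ is nonempty, its points are at least $d_0$ apart, and $g:\mO\to[0,1]$. Let $u_n$ be the solution of \eqref{eq:Jp}. For $p>d$, let $u$ minimize the energy in \eqref{eq:pde} subject to $u=g$ on $\mO$.

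\begin{theorem}[Convergence rate]\label{thm:rate}
Let $p>d$ and $\alpha=\frac{p-d}{p-1}$. With high probability, every admissible $(\mO,g)$ satisfies
\begin{equation}\label{eq:rate}
\max_{x\in\cC_n}|u_n(x)-u(x)|\leq (\log n)^C\,\eps^{\min\{\alpha,\beta\}},
\end{equation}
and there is an admissible $(\mO,g)$ with two labels for which the left hand side is at least $c\,\eps^\alpha$.
\end{theorem}

Since $\alpha\to0$ as $p\downarrow d$, there is $p_*>d$ such that the worst-case error is $\eps^\alpha$, up to logarithms, for all $d<p\leq p_*$. Exponents slightly above $d$ are those recommended by the theory on random geometric graphs \cite{EA,FCL}.

\subsubsection{Homogenization and Lipschitz regularity}

The next theorem holds for all $p\geq2$ and makes no assumption on the labels.

\begin{theorem}[Interior estimates]\label{thm:local}
With high probability, the following holds for every ball $B(x_0,R)$ with $R\leq\frac14$ and every $v:\cC_n\to\R$ that is $p$-harmonic in this ball. Let $m$ be the oscillation of $v$ over $\cC_n\cap B(x_0,R)$. Then
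\begin{equation}\label{eq:lip}
|v(x)-v(y)|\leq \frac{Cm}{R}\Big(|x-y|+\eps(\log n)^C\Big)\quad\text{for all }x,y\in\cC_n\cap B(x_0,R/2).
\end{equation}
Moreover, there is a weak solution $f$ of the equation in \eqref{eq:pde} on $B(x_0,R/4)$ such that
\begin{equation}\label{eq:hom}
\max_{\cC_n\cap B(x_0,R/8)}|v-f|\leq m(\log n)^C(\eps/R)^\beta .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:collapse}
Let $2\leq p\leq d$ and $r>0$. Almost surely, the oscillation of $u_n$ over $\{x\in\cC_n:\dist(x,\mO)\geq r\}$ tends to zero, uniformly over admissible $(\mO,g)$.
\end{corollary}

\begin{remark}\label{rem:density}
Where $\nabla u\neq0$, the equation in \eqref{eq:pde} reads
\[\Delta u+(p-2)\Delta_\infty u+\big(1-\tfrac pd\big)\nabla\log\rho\cdot\nabla u=0,\]
with $\Delta_\infty$ the normalized $\infty$-Laplacian. One gets the same equation by combining the limits found in \cite{FCL} for the random walk Laplacian and the $\infty$-Laplacian on dense symmetrized graphs. So the dependence on $\rho$ found there also holds for \eqref{eq:Jp} at fixed $k$.

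The drift changes sign at $p=d$, which is exactly where learning with finitely many labels becomes well-posed. Suppose $p>d$ and $\rho\geq c_0$ within distance $d_0/2$ of the labels. Comparing $u$ with a sum of bumps gives
\[\int_{\{\rho\leq t\}}|\nabla u|^p\,dx\leq C(d,p,c_0,d_0)\,t^{p/d-1}.\]
Thus $u$ is flat across deep valleys of the density, which is the opposite of what the cluster assumption asks for. A related preference of $k$-NN shortest paths for low density was found in \cite{AvL}.
\end{remark}

\subsubsection{Method of proof}

The main task, carried out in Section \ref{sec:cell}, is to show that local averages of the corrector and of its flux are nearly deterministic. The usual way to do this is to differentiate the solution with respect to the medium \cite{GO,FN,CG}, which here leads to a degenerate linear equation. We use instead that each such average is the derivative of a minimum value $F$ with respect to a parameter. The variance of $F$ can be bounded by local surgery, and the second derivative of $F$ in the parameter is bounded deterministically. Hence the first derivative concentrates. Passing from a convex function to its derivative in this way is a familiar device for spin glasses \cite{Pa}. We also use Widman's hole-filling argument \cite{Wi}, and the iteration of Avellaneda and Lin \cite{AL} in the quantitative form of \cite{AS}.

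Section \ref{sec:graph} describes the geometry of the graph. Section \ref{sec:d2c} compares the discrete and continuum energies, and Section \ref{sec:rates} proves the results stated above.

\section{$k$-nearest neighbor graphs with fixed $k$}\label{sec:graph}

Until Section \ref{sec:labels} we multiply all lengths by $1/\eps$, which does not change the weights. We also replace the sample by a Poisson process with intensity $\rho(\eps x)$. This process has exactly $n$ points with probability at least $cn^{-1/2}$, so statements that hold with high probability carry over to the sample. We will compare it with Poisson processes of constant intensity $\rho_0\in[\min\rho,\max\rho]$, and all constants are uniform in $\rho_0$.

\subsection*{Notation}
\begin{itemize}
\item[$\ell$:] A large power of two. For the sample, $\log^2n\leq\ell<2\log^2 n$.
\item[$\lesssim$:] $X\lesssim Y$ means $X\leq\ell^CY$, and $X=\tO(Y)$ means $|X|\lesssim Y$.
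\item[$\cC$:] The set of vertices whose component has Euclidean diameter at least $\ell$.
\item[$\pi(x)$:] The vertex of $\cC$ nearest to $x$.
\item[$e_x(v)$:] The local energy $\frac12\sum_yw_{xy}|v(y)-v(x)|^p$.
\item[$\cE(v;U)$:] The sum of $e_x(v)$ over $x\in\cC\cap U$.
\item[$\langle v\rangle_U$:] The normalized quantity $(\cE(v;U)/|U|)^{1/p}$.
\item[$p'$:] The conjugate exponent $p/(p-1)$.
\end{itemize}
Balls are open, $2K$ is the concentric double of a ball or cube $K$, and sums over vertices run over $\cC$ unless stated otherwise.

\subsection{Regular configurations}

\begin{definition}
A point $x$ is \emph{$r$-regular} if the following hold.
\begin{enumerate}
\item[(R1)] Each ball of radius $r$ centered in $B(x,20r)$ contains more than $k$ and at most $r^{d+1}$ vertices.
\item[(R2)] Some vertex of $B(x,r)$ is joined by a path to the complement of $B(x,10r)$.
\item[(R3)] Any two vertices of $B(x,4r)$ whose components have diameter at least $r$ are joined by a path in $B(x,10r)$.
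\end{enumerate}
A configuration is \emph{regular} on a set if every point of the set is $\ell$-regular.
\end{definition}

Under (R1), every edge $yz$ with $z\in B(x,19r)$ is shorter than $r$. Indeed, otherwise both $B(z,|y-z|)$ and $B(y,|y-z|)$ would contain one of the balls in (R1). It follows that $r$-regularity of $x$ depends only on the vertices in $B(x,21r)$.

\begin{lemma}\label{lem:regular}
There is $k_0(d)$ such that, for $k\geq k_0(d)$ and constant intensity $\rho_0$, all points of $B(0,r)$ are $r$-regular with probability at least $1-Ce^{-cr}$.
\end{lemma}

\begin{proof}
We may assume $r$ is large. Property (R1) follows from Poisson tail bounds. Define $r_k$ by $\rho_0|B(0,r_k)|=k$, and tile space by cubic cells of diameter $r_k/10$. Call a cell \emph{open} if every cell within distance $10r_k$ of it contains between $\frac12$ and $\frac32$ times the expected number of points. The open cells form a site percolation whose range of dependence, measured in cells, depends only on $d$. Its density tends to one as $k\to\infty$.

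A vertex $y$ within $5r_k$ of an open cell has $\eps_k(y)\geq r_k/2$, because $\frac32(0.6)^d<1$. So $y$ is adjacent to all vertices in cells touching its own. Next, an edge $yz$ whose segment meets an open cell has length at most $3r_k$. Otherwise, each of $B(y,|y-z|)$ and $B(z,|y-z|)$ would contain a ball of radius $3r_k$ lying within $6r_k$ of the cell, and such a ball has more than $k+1$ points. Therefore a path whose polygonal curve meets an open cell is joined to the vertices of that cell within distance $4r_k$.

Group the closed cells into clusters of touching cells. For $k$ large, a Peierls count shows that with probability $1-Ce^{-cr}$ all clusters meeting $B(0,30r)$ have diameter less than $r/100$. Let $\mathcal F$ be the union of these clusters with their holes filled. Every curve of diameter at least $r/2$ in $B(0,20r)$ meets a cell outside $\mathcal F$. Any two cells of $B(0,20r)$ outside $\mathcal F$ are linked by a chain of touching open cells within $r/10$ of the segment between them. To find the chain, follow the segment and go around each filled cluster along its outer boundary, which consists of open cells and is connected \cite{Ti}. This gives (R2) and (R3).
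\end{proof}

\subsection{Interpolation}

On a torus on which the configuration is regular, $\cC$ is a single component and meets every ball of radius $\ell$. For $v:\cC\to\R$, let $Iv$ be the mollification of $v\circ\pi$ by a standard kernel supported in $B(0,\ell)$. Summing along the paths in (R3), and using $w_{xy}\geq\eta(1)$ on edges, gives
\begin{equation}\label{eq:interp}
|\nabla Iv(x)|^p+\max_{y\in\cC\cap B(x,4\ell)}|v(y)-Iv(x)|^p\lesssim\cE(v;B(x,10\ell))
\end{equation}
wherever the configuration is regular. Let $Q$ be a cube of side $t\geq\ell$, let $Q^+$ be its $10\ell$-neighborhood, and let $v_Q$ be the mean of $Iv$ over $Q$. By \eqref{eq:interp} and the usual Poincar\'e inequality,
\begin{equation}\label{eq:poincare}
\sum_{x\in Q}|v(x)-v_Q|^p+\int_Q|Iv-v_Q|^p+t^p\int_Q|\nabla Iv|^p\lesssim t^p\,\cE(v;Q^+).
\end{equation}

\section{The cell problem}\label{sec:cell}

In this section the intensity $\rho_0$ is constant, $\xi$ is a unit vector, and $N$ is a large integer with
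\begin{equation}\label{eq:N}
\log^2N\leq\ell\leq N^{1/C_0}.
\end{equation}
The constant $C_0$ is taken large enough for the powers of $N$ below to dominate the powers of $\ell$.

\subsection{Concentration of the corrector}

We work on the torus $\T_N=\R^d/N\Z^d$. For measurable $b:\T_N\to\R^d$ and $h:\T_N\to\R$ with $|b|\leq2$ and $|h|\leq1$, set $b_{xy}=\frac12(b(x)+b(y))\cdot(y-x)$ and
\begin{gather*}
\se_x(\chi)=\frac1{2p}\sum_yw_{xy}|b_{xy}+\chi(y)-\chi(x)|^p+\frac12\Big(\frac{\chi(x)}N-h(x)\Big)^2,\\
F(b,h)=\frac1{N^d}\min_{\chi:\cC\to\R}\sum_{x}\se_x(\chi).
\end{gather*}
We call the two terms of $\se_x$ the edge term and the mass term. If the configuration is not regular on $\T_N$, we set $F$, and the quantities $\chi$ and $J$ below, equal to zero. Taking $\chi=0$ shows that $0\leq F\lesssim1$.

The \emph{corrector} is the minimizer $\chi$ for $b\equiv\xi$ and $h\equiv0$. Its increments and fluxes are
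\[\psi_{xy}=\xi\cdot(y-x)+\chi(y)-\chi(x),\qquad j_{xy}=w_{xy}|\psi_{xy}|^{p-2}\psi_{xy},\qquad J(x)=\frac12\sum_yj_{xy}(y-x).\]
For all $\varphi:\cC\to\R$ it satisfies
\begin{equation}\label{eq:EL}
\frac12\sum_{x,y}j_{xy}(\varphi(y)-\varphi(x))+\frac1{N^2}\sum_x\chi(x)\varphi(x)=0.
\end{equation}
We put $q=N^{-d}\,\E\sum_xJ(x)$ and $s=\xi\cdot q$. Since $\sum_{x,y}|j_{xy}|^{p'}\lesssim N^d$, we have $|q|\lesssim1$. Taking $\varphi=\chi$ in \eqref{eq:EL} gives
\begin{equation}\label{eq:energyflux}
\frac12\sum_{x,y}w_{xy}|\psi_{xy}|^p\leq\xi\cdot\sum_xJ(x),
\end{equation}
so $s\geq0$.

\begin{theorem}[Corrector estimate]\label{thm:corrector}
There is $\gamma\in(0,\frac1{18}]$, bounded below for bounded $p$, with the following property. Divide $\T_N$ into $M^d$ equal cubes, where $M=\lfloor N^\gamma\rfloor$. With probability $1-\tO(1/M)$, the configuration is regular and each of these cubes $Q$ satisfies
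\begin{equation}\label{eq:good}
\Big|\sum_{x\in Q}\chi(x)\Big|\leq\frac NM|Q|\qquad\text{and}\qquad\Big|\sum_{x\in Q}J(x)-q|Q|\Big|\leq\frac{|Q|}M .
\end{equation}
\end{theorem}

We call such a configuration \emph{$\xi$-good}. The proof requires two lemmas. The first says that no vertex carries a macroscopic part of the energy. In its proof we cannot afford powers of $\ell$ in the main constant, so we work with the local scale of regularity.

\begin{lemma}\label{lem:hole}
There is $\lambda\in(0,1]$, bounded below for bounded $p$, such that with probability at least $1-CN^{-10d}$ the configuration is regular and, for all $b,h$, the minimizer satisfies $\max_x\se_x\lesssim N^{d-\lambda}$.
\end{lemma}

\begin{proof}
For a lattice point $z$, let $r_z$ be the least power of two in $[2d,\ell]$ such that $z$ is $r$-regular for all powers of two $r\in[r_z,\ell]$. Set $r_z=\ell$ if there is none. Define
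\[\kappa_y=\sum_{z:\,|y-z|\leq11r_z}r_z^{(d+2)(p+2)}.\]
By Lemma \ref{lem:regular}, $r_z$ has an exponential tail, so each moment of $\kappa_y$ is bounded independently of $N$ and $\ell$. Also $\kappa_y\lesssim1$, and $\kappa_y$ depends only on the points in $B(y,33\ell)$. Split the lattice into $O(\ell^d)$ classes of independent variables and apply Hoeffding's inequality. With the stated probability, the configuration is regular and
\begin{equation}\label{eq:kappa}
\text{the mean of $\kappa^{4d+1}$ over each lattice cube of side at least $N^{1/2}$ is at most $C$.}
\end{equation}
The rest of the proof is deterministic.

The vertices given by (R2) at the scales $r$ and $2r$ are joined, by (R3) at the scale $2r$. Hence $B(z,r_z)$ meets $\cC$. Let $\chi$ be the minimizer, and set
\[U(z)=\chi(\pi(z)),\qquad o_z=\osc_{\cC\cap B(z,4r_z)}\chi,\qquad E_z=1+\sum_{x\in z+[0,1)^d}\se_x.\]
Then $o_z$ bounds $|U(z')-U(z)|$ for lattice neighbors $z'$, and it bounds $|\chi(x)-U(z)|$ for $x\in z+[0,1)^d$. By (R1) and (R3),
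\begin{equation}\label{eq:oz}
o_z\leq Cr_z^{d+2}\max_{|y-z|\leq11r_z}E_y^{1/p}.
\end{equation}

Let $Q_r$ be the cube of side $2r$ about a fixed lattice point, where $N^{1/2}\leq r\leq N^{3/4}$. Set $\Phi(r)=\sum_{z\in Q_r}E_z$ and $\Delta=\Phi(6r)-\Phi(r)$, so that $\Delta\geq cr^d$. Let $A=Q_{5r}\setminus Q_{2r}$, let $\bar U$ be the mean of $U$ over $A$, and let $p_\pm=p(1\pm\frac1{4d})$. Note that $1/p_--1/p_+<1/d$. The lattice Sobolev--Poincar\'e inequality, \eqref{eq:oz}, and H\"older's inequality with \eqref{eq:kappa} give
\[\Big(r^{-d}\sum_{z\in A}|U(z)-\bar U|^{p_+}\Big)^{1/p_+}\leq Cr\Big(r^{-d}\sum_{y\in Q_{6r}\setminus Q_r}\kappa_yE_y^{p_-/p}\Big)^{1/p_-}\leq Cr(r^{-d}\Delta)^{1/p}.\]
One more use of H\"older's inequality gives the first bound in
\begin{equation}\label{eq:two}
\sum_{z\in A}\kappa_z|U(z)-\bar U|^p\leq Cr^p\Delta,\qquad\sum_{x\in Q_{5r}}|\chi(x)-\bar U|^2\lesssim r^2\Phi(6r).
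\end{equation}
The second bound follows from \eqref{eq:oz}, $r_z\leq\ell$, $E_y\geq 1$, and the lattice Poincar\'e inequality.

Let $\theta$ be a cutoff with Lipschitz constant $1/r$ that equals $0$ on $Q_{3r}$ and $1$ outside $Q_{4r}$. We compare $\chi$ with $\chi'=\bar U+\theta(\chi-\bar U)$. On each edge,
\[|b_{xy}+\chi'(y)-\chi'(x)|\leq|b_{xy}|+\theta(y)|b_{xy}+\chi(y)-\chi(x)|+|\theta(y)-\theta(x)|\,|\chi(x)-\bar U|.\]
So the edge terms of $\chi'$ in $Q_{4r+\ell}$ add up to at most
\[Cr^d+C\Delta+Cr^{-p}\sum_{z\in A}\kappa_z\big(|U(z)-\bar U|^p+o_z^p\big)\leq C\Delta .\]
By \eqref{eq:two} and Cauchy--Schwarz, the mass terms increase by $\tO(r/N)\Phi(6r)$. By minimality, the edge terms in $\Phi(r)$ add up to at most $C\Delta+\tO(r/N)\Phi(6r)$.

The same bound holds for the mass terms in $\Phi(r)$. Indeed, by \eqref{eq:kappa}, $Q_{5r}$ contains at most $Cr^d$ vertices, and most $z\in A$ have $r_z\leq C$, so $A$ contains at least $cr^d$ vertices of $\cC$. The second bound in \eqref{eq:two}, used on $A$, gives $r^d\bar U^2/N^2\leq C\Delta+\tO(r/N)\Phi(6r)$. Using it again on $Q_{r+1}$ proves the claim.

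We conclude that $\Phi(r)\leq C(\Phi(6r)-\Phi(r))+\frac12\Phi(6r)$, that is, $\Phi(r)\leq\frac{C+1/2}{C+1}\Phi(6r)$. Here $C$ is bounded for bounded $p$. Since $\Phi\lesssim N^d$, iterating from $N^{3/4}$ down to $N^{1/2}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:var}
For all deterministic $b,h$ as above, $\Var F(b,h)\lesssim N^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $F^z$ be the value of $F$ after resampling the points in $z+[0,1)^d$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\Var F\leq\sum_z\E(F^z-F)_+^2$.

Suppose both configurations are regular. Then their graphs and their sets $\cC$ agree outside $B(z,5\ell)$. For the new problem, take the competitor that equals the old minimizer $\chi$ outside this ball and equals $\chi(\pi(z))$ inside. By \eqref{eq:interp},
\[N^d(F^z-F)\lesssim T_z:=1+\sum_{x\in B(z,20\ell)}\se_x(\chi).\]
We have $\sum_zT_z\lesssim N^d$, and $\max_zT_z\lesssim N^{d-\lambda}$ on the event of Lemma \ref{lem:hole}. Hence $N^{-2d}\sum_zT_z^2\lesssim N^{-\lambda}$ on that event. Since $0\leq F\lesssim1$, the exceptional events contribute $\tO(N^{-9d})$.
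\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corrector}]
Fix one of the cubes $Q$ and a coordinate vector $\mathbf e$. For $|t|\leq1$, consider either of the pairs
\begin{align*}
F(t)&=F(\xi,-t1_Q),& Z&=N^{-d-1}\sum_{x\in Q}\chi(x),\\
F(t)&=F(\xi+t1_Q\mathbf e,0),& Z&=N^{-d}\sum_{x\in Q}J(x)\cdot\mathbf e .
\end{align*}
Use the corrector as a competitor for $F(t)$ and expand in $t$. Since $p\geq2$, the remainder is at most $\tO(t^2)(1+F(0))$. Therefore
\[F(t)\leq F(0)+tZ+\tO(t^2).\]
The energy is jointly convex in $(\chi,b,h)$, so $F(t)$ is convex and $F(t)\geq2F(0)-F(-t)$. Thus $F(t)=F(0)+tZ+\tO(t^2)$ for every configuration. Solving for $Z$ and using Lemma \ref{lem:var} with $t=N^{-\lambda/4}$, we get
\[\Var Z\lesssim t^{-2}N^{-\lambda}+t^2\lesssim N^{-\lambda/2}.\]

By translation invariance, $\E\sum_{x\in Q}J(x)=q|Q|$. Likewise $\E\sum_{x\in Q}\chi(x)=0$, because $\sum_x\chi(x)=0$ by \eqref{eq:EL}. The bounds \eqref{eq:good} hold if $|Z-\E Z|\leq d^{-1}M^{-d-1}$ for all choices of $Z$. By Chebyshev's inequality and a union bound, this fails with probability $\tO(M^{3d+2}N^{-\lambda/2})$. We take $\gamma=\lambda/(6d+6)$.
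\end{proof}

\subsection{Energy bounds on large sets}

We call a cube of side $N$ in a larger configuration $\xi$-good if its points form a $\xi$-good configuration when opposite faces are identified. For disjoint cubes these events are independent. Set $a_0=\gamma/(4p)$.

\begin{lemma}\label{lem:UL}
Let $K$ be a cube of side $H$ or a ball of radius $H$, where $N^2\leq H\leq N^3$, and let the configuration be regular on $3K$. Suppose that, in a grid of side $N$, all but a fraction $\tO(1/M)$ of the cubes meeting $K$ are $\xi$-good. Then there is $\varphi:\cC\to\R$, vanishing outside $K$ and within $2\ell$ of $\partial K$, such that
\begin{equation}\label{eq:U}
\langle\xi\cdot x+\varphi\rangle_K^p\leq s+\tO(N^{-a_0})\qquad\text{and}\qquad\sum_x|\varphi(x)|^p\lesssim N^p|K|.
\end{equation}
Moreover, every $v:\cC\to\R$ satisfies
\begin{equation}\label{eq:L}
q\cdot\fint_K\nabla Iv\leq s^{1/p'}\langle v\rangle_K+\tO(N^{-a_0})\langle v\rangle_{2K}.
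\end{equation}
\end{lemma}

\begin{proof}
We first prove both statements for a single good cube $P\subset K$. By \eqref{eq:good}, \eqref{eq:poincare} and \eqref{eq:energyflux}, its corrector satisfies
\begin{equation}\label{eq:chi}
\sum_x|\chi(x)|^p\lesssim N^d(N/M)^p\qquad\text{and}\qquad\frac12\sum_{x,y}w_{xy}|\psi_{xy}|^p\leq N^d(s+M^{-1}).
\end{equation}
Let $\tau=M^{-1/4}$, so that $\tau^{1/p}\leq CN^{-a_0}$. Choose a cutoff $\theta$ on $P$ that vanishes within $\tau N$ of $\partial P$, equals $1$ beyond distance $2\tau N$, and has $|\nabla^i\theta|\leq C(\tau N)^{-i}$ for $i=1,2$. Near the support of $\theta$, the periodic configuration and the given one have the same weights and the same set $\cC$.

The increment of $\xi\cdot x+\theta\chi$ along an edge is
\[\theta(y)\psi_{xy}+(1-\theta(y))\,\xi\cdot(y-x)+(\theta(y)-\theta(x))\chi(x).\]
By Minkowski's inequality and \eqref{eq:chi},
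\[\langle\xi\cdot x+\theta\chi\rangle_P\leq(s+M^{-1})^{1/p}+\tO\big(\tau^{1/p}+(\tau M)^{-1}\big).\]
This is \eqref{eq:U} for $P$.

For \eqref{eq:L}, normalize $v$ so that $v_P=0$ and $\langle v\rangle_{2P}=1$. Then $\sum_{x\in P}|v(x)|^p\lesssim N^{d+p}$ by \eqref{eq:poincare}. Taking $\varphi=\theta v$ in \eqref{eq:EL} gives
\begin{equation}\label{eq:divcurl}
\frac12\sum_{x,y}j_{xy}\frac{\theta(x)+\theta(y)}2(v(y)-v(x))=-\frac1{N^2}\sum_x\chi\theta v-\frac12\sum_{x,y}v(x)j_{xy}(\theta(y)-\theta(x)).
\end{equation}
By H\"older's inequality and \eqref{eq:chi}, the left side is at most $N^d(s+M^{-1})^{1/p'}\langle v\rangle_P$, and the first term on the right is $\tO(N^d/M)$. By Taylor expansion of $\theta$, the last term equals
\[-\sum_xv(x)\nabla\theta(x)\cdot J(x)+\tO(N^{d-1}\tau^{-2}).\]

Consider the $M^d$ subcubes $Q$ of $P$, with centers $x_Q$. By \eqref{eq:poincare}, the function equal to $v_Q\nabla\theta(x_Q)$ on each $Q$ approximates both $v\nabla\theta$ and $Iv\,\nabla\theta$ up to $\tO(M^{-1}\tau^{-2})$, in the discrete and continuous $L^p$ norms normalized by $N^d$. For this piecewise constant function, \eqref{eq:good} lets us replace $\sum_{x\in Q}J(x)$ by $q|Q|$, at a total cost $\tO(N^dM^{-1}\tau^{-1})$. So, up to an error $\tO(N^d\tau^2)$, the last term in \eqref{eq:divcurl} equals
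\[-q\cdot\int_PIv\,\nabla\theta=q\cdot\int_P\theta\,\nabla Iv=q\cdot\int_P\nabla Iv+\tO(N^d\tau^{1/p'}).\]
Since $p'\leq p$, this proves \eqref{eq:L} for $P$.

Finally, the grid cubes that meet $K$ and are either bad or cross $\partial K$ have total volume $\tO(|K|/M)$. To get \eqref{eq:U}, set $\varphi=0$ on them and $\varphi=\theta\chi$ on the others. To get \eqref{eq:L}, sum over the good cubes and use H\"older's inequality. The rest of $K$ contributes $\tO(M^{-1/p'})\langle v\rangle_{2K}$, by \eqref{eq:interp} and H\"older's inequality.
\end{proof}

So far $s$ depends on $N$, $\ell$ and $\xi$. Rotation and scale invariance now identify it.

\begin{lemma}\label{lem:sigma}
There is $\sigma=\sigma(d,p,k,\eta)>0$ such that $s=\sigma\rho_0^{1-p/d}+\tO(N^{-a_0})$.
\end{lemma}

\begin{proof}
Consider the Poisson process on $\R^d$, and let $K=B(0,H)$. Let $\nu$ be the minimum of $|K|^{-1}\sum_{x\in K}e_x(v)$ over all $v$ equal to $\xi\cdot x$ outside $K$, where now all vertices are included. The law of $\nu$ does not depend on $\xi$, $N$ or $\ell$. Let $\bar\nu(H)$ be its smallest median.

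Let $N^2\leq H\leq N^3$. By Lemma \ref{lem:regular}, Theorem \ref{thm:corrector} and Hoeffding's inequality, the hypotheses of Lemma \ref{lem:UL} hold with probability greater than $\frac12$. In that case \eqref{eq:U} gives $\nu\leq s+\tO(N^{-a_0})$, if we take $v$ constant on each small component contained in $K$.

For the minimizer $v$, we have $Iv=\xi\cdot x+O(\ell)$ outside $B(0,H+2\ell)$. The divergence theorem and \eqref{eq:interp} give $\fint_K\nabla Iv=\xi+\tO(H^{-1/p'})$. Then \eqref{eq:L} and Young's inequality give $s\leq\nu+\tO(N^{-a_0})$, while \eqref{eq:interp} gives $1\lesssim\nu+H^{-1}$. Therefore
\begin{equation}\label{eq:median}
\bar\nu(H)=s+\tO(N^{-a_0})\quad\text{and}\quad\bar\nu(H)\geq\ell^{-C}\qquad\text{for }N^2\leq H\leq N^3.
\end{equation}

Apply this along $N,2N,4N,\dots$, each time with the smallest $\ell$ allowed by \eqref{eq:N}. Consecutive ranges of $H$ overlap. So $\bar\nu(H)$ has a limit as $H\to\infty$, and the limit is within $(\log N)^CN^{-a_0}$ of $\bar\nu(N^2)$. It is positive, because $\bar\nu(N^2)\geq(\log N)^{-C}$ and $N$ can be taken large. The weights \eqref{eq:w} are invariant under dilations, so the limit has the form $\sigma\rho_0^{1-p/d}$. The lemma now follows from \eqref{eq:median}.
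\end{proof}

\section{Discrete to continuum convergence}\label{sec:d2c}

We return to the process with intensity $\rho(\eps x)$, and set $W(x,\xi)=\sigma\rho(\eps x)^{1-p/d}|\xi|^p$. We omit the first argument of $W$ inside integrals.

\subsection{Comparison of the energies}

\begin{lemma}\label{lem:cubes}
With high probability, the configuration is regular, and the following holds for every axis-parallel cube $K$ with center $x_K$ and side $H\in[\ell^{C},\eps^{-1/(d+1)}]$. For every $v:\cC\to\R$,
\begin{equation}\label{eq:L2}
W\Big(x_K,\fint_K\nabla Iv\Big)\leq\langle v\rangle_K^p+\tO(H^{-a_0/2})\langle v\rangle_{2K}^p .
\end{equation}
For every $\xi\in\R^d$ there is $\varphi_{K,\xi}$, vanishing outside $K$ and within $2\ell$ of $\partial K$, with
\begin{equation}\label{eq:U2}
\langle\xi\cdot x+\varphi_{K,\xi}\rangle_K^p\leq W(x_K,\xi)+\tO(H^{-a_0/2})|\xi|^p,\qquad\sum_x|\varphi_{K,\xi}(x)|^p\lesssim H^p|\xi|^p|K|.
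\end{equation}
\end{lemma}

\begin{proof}
Fix a point $z$ and let $\rho_0=\rho(\eps z)$. On $B(z,22\ell)$, the likelihood ratio of our process with respect to the process of intensity $\rho_0$ has second moment $\exp(\int(\rho(\eps x)-\rho_0)^2/\rho_0\,dx)\leq2$. By Cauchy--Schwarz, Lemma \ref{lem:regular} and a union bound, the configuration is regular with high probability.

Let $\ell^{C_0}\leq N\leq\eps^{-1/(2d+2)}$, and consider the cubes of the grid $z+N\Z^d$ within distance $4dN^2$ of $z$. On each of them, the two processes are within $C\eps N^{d+2}\leq C/N$ in total variation. By Theorem \ref{thm:corrector} and Hoeffding's inequality, all but a fraction $\tO(1/M)$ of these cubes are $\xi$-good, except with probability $\exp(-cN^d/M^2)\leq e^{-c\ell}$. We take a union bound over $N$, over $z$ in a $1$-net of the torus, and over $\xi$ in a $1/N$-net of the unit sphere.

Given $K$, choose $N=\lfloor H^{1/2}\rfloor$ and the net point $z$ nearest to $x_K$. Then Lemmas \ref{lem:UL} and \ref{lem:sigma} apply to every direction in the net. We obtain \eqref{eq:U2} from \eqref{eq:U} by homogeneity, using the nearest such direction. For \eqref{eq:L2}, let $\zeta=\fint_K\nabla Iv$, so that $|\zeta|\lesssim\langle v\rangle_{2K}$, and let $\xi$ be the direction in the net nearest to $\zeta/|\zeta|$. Then $q\cdot\zeta=(s+\tO(1/N))|\zeta|$. Insert this in \eqref{eq:L}, divide by $s^{1/p'}\geq c$, and raise to the power $p$.
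\end{proof}

From now on we work on the event of Lemma \ref{lem:cubes}. Set $a=a_0/(2d+2)$, and note that $a<\frac13$. For $\ell^C\leq R\leq\sqrt d/\eps$, tile the torus by cubes $K$ whose side $H$ lies between $\frac14R^{1/(d+1)}$ and $\frac12R^{1/(d+1)}$. In particular $H\leq R^{1/3}$. For a graph function $v$ and a Sobolev function $f$, define
\[S_Rv(x)=\fint_{x+[-H/2,H/2]^d}Iv,\qquad\Pi_Rf=f_*+\sum_K\varphi_{K,\nabla f_*(x_K)},\qquad f^\flat(x)=\fint_{B(x,\ell)}f,\]
where $f_*$ is the mollification of $f$ at scale $R^{2/3}$.

\begin{lemma}\label{lem:gamma}
Let $\theta$ take values in $[0,1]$, have Lipschitz constant at most $C/R$, and vanish outside a set $V$. Let $A$ contain the $R^{3/4}$-neighborhood of $V$. Then
\begin{align}
\int\theta\,W(\nabla S_Rv)&\leq\sum_x\theta(x)e_x(v)+\tO(R^{-a})\,\cE(v;A),\label{eq:liminf}\\
\sum_x\theta(x)e_x(\Pi_Rf)&\leq\int\theta\,W(\nabla f)+\tO(R^{-a})\int_A|\nabla f|^p,\label{eq:limsup}
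\end{align}
and
\begin{equation}\label{eq:close}
\int_V|S_Rv-Iv|^p\lesssim R^{p/3}\cE(v;A),\qquad\sum_{x\in V}|\Pi_Rf-f^\flat|^p\lesssim R^{2p/3}\int_A|\nabla f|^p .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:liminf}, apply \eqref{eq:L2} to the cube centered at $x$, multiply by $\theta(x)$, and integrate. The average of $\theta$ over a cube of side $H$ differs from its value at the center by at most $CH/R$.

For \eqref{eq:limsup}, let $G_K^p$ be the mean of $|\nabla f|^p$ over $B(x_K,2R^{2/3})$. On $2K$ we have $|\nabla f_*|\leq CG_K$ and $|\nabla f_*-\nabla f_*(x_K)|\leq CR^{-1/3}G_K$. So \eqref{eq:U2} and Minkowski's inequality give
\[\sum_{x\in K}\theta(x)e_x(\Pi_Rf)\leq\int_K\theta\,W(\nabla f_*)+\tO(R^{-a})G_K^p|K|.\]
Sum over the cubes that meet $V$. By Jensen's inequality we may then replace $f_*$ by $f$, since $\theta\rho(\eps x)^{1-p/d}$ varies by at most $CR^{-1/3}$ at scale $R^{2/3}$.

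The bounds \eqref{eq:close} follow from the usual $L^p$ estimate for mollification, together with \eqref{eq:interp}, (R1), and the second bound in \eqref{eq:U2}.
\end{proof}

\subsection{Approximation of graph $p$-harmonic functions}

To get sharp rates, the scale of smoothing must decrease as we approach the labels. The next theorem does this for an arbitrary label set.

\begin{theorem}\label{thm:approx}
There is $R_0\lesssim1$ such that the following holds on the event of Lemma \ref{lem:cubes}. Let $O$ be a nonempty closed set, let $\delta(x)=\dist(x,O)$, and let $v:\cC\to\R$ be $p$-harmonic outside $O$. Then there is a Lipschitz function $\tilde v$ with these properties.
\begin{enumerate}
\item[(i)] Each $\tilde v(x)$ is a convex combination of values of $v$ in $B(x,C\delta(x)^{1/3}+2\ell)$. For $R\geq R_0$,
\[\int_{\{R/2\leq\delta\leq2R\}}|\tilde v-Iv|^p\lesssim R^{p/3}\cE(v;A_R),\qquad\text{where }A_R=\{R/4\leq\delta\leq4R\}.\]
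\item[(ii)] Let $r\geq16R_0$ be a power of two, and let $f_r$ minimize $\int W(\nabla f)$ over $f\in\tilde v+W_0^{1,p}(\{\delta>2r\})$. Then
\begin{equation}\label{eq:approx}
\int|\nabla\tilde v-\nabla f_r|^p\lesssim\sum_{x:\,\delta(x)\geq r/16}\delta(x)^{-a}e_x(v).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R$ range over the powers of two, and let $R_0$ be a large integer power of $\ell$. Let $\theta_R$ be the piecewise linear function of $\delta$ that equals $1$ at $\delta=R$ and vanishes for $\delta\notin(R/2,2R)$. Then $\Theta_r=\sum_{R\geq r}\theta_R$ equals $0$ for $\delta\leq r/2$ and $1$ for $\delta\geq r$. Define
\[\tilde v=\sum_{R\geq R_0}\theta_RS_Rv+(1-\Theta_{R_0})Iv.\]
Property (i) follows from the definition and \eqref{eq:close}. To prove (ii), write $f=f_r$ and
\[\mathrm{Err}=\sum_{R\geq r/2}R^{-a}\Big(\cE(v;A_R)+\int_{A_R}|\nabla f|^p\Big).\]
We will twice use the inequality
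\begin{equation}\label{eq:elem}
|X+Y|^p\leq|X|^p+C|X|^{p-1}|Y|+C|Y|^p.
\end{equation}

On $\{\delta\geq R_0\}$ we have
\begin{equation}\label{eq:gradtilde}
\nabla\tilde v=\sum_R\theta_R\nabla S_Rv+\sum_R(S_Rv-Iv)\nabla\theta_R .
\end{equation}
The first sum is a convex combination. By \eqref{eq:close}, the term of the second sum with index $R$ has $L^p$ norm $\tO(R^{-2/3})\cE(v;A_R)^{1/p}$. Use \eqref{eq:elem}, H\"older's inequality, and \eqref{eq:liminf} with $\theta=\Theta_r\theta_R$. This gives
\begin{equation}\label{eq:step1}
\int\Theta_rW(\nabla\tilde v)\leq\sum_x\Theta_r(x)e_x(v)+\tO(\mathrm{Err}).
\end{equation}

Next, consider the competitor $v'=\sum_{R\geq r}\theta_R\Pi_Rf+(1-\Theta_r)v$, which equals $v$ on $O$. Writing $\partial\varphi=\varphi(y)-\varphi(x)$ for the increment along an edge $xy$, we have
\begin{align*}
\partial v'={}&\sum_{R\geq r}\theta_R(x)\,\partial\Pi_Rf+(1-\Theta_r(x))\,\partial v\\
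&+\sum_{R\geq r}(\Pi_Rf-f^\flat)(y)\,\partial\theta_R-(v-f^\flat)(y)\,\partial\Theta_r .
\end{align*}
The first line is again a convex combination. In the second line $|\partial\theta_R|\leq C\ell/R$. So by \eqref{eq:close}, the term with index $R$ has $p$-norm $\tO(R^{-1/3})\|\nabla f\|_{L^p(A_R)}$ over the edges. Near the edges where $\partial\Theta_r\neq0$ we have $f=\tilde v$. So by \eqref{eq:interp} and \eqref{eq:close}, the last term has $p$-norm $\tO(r^{-2/3})\cE(v;A_r)^{1/p}$. Now \eqref{eq:elem}, H\"older's inequality and \eqref{eq:limsup} give
\[\sum_xe_x(v')\leq\int\Theta_rW(\nabla f)+\sum_x(1-\Theta_r(x))e_x(v)+\tO(\mathrm{Err}).\]
Since $v$ is $p$-harmonic outside $O$, its energy is at most that of $v'$. Hence
\begin{equation}\label{eq:step2}
\sum_x\Theta_r(x)e_x(v)\leq\int\Theta_rW(\nabla f)+\tO(\mathrm{Err}).
\end{equation}

The functions $f$ and $\tilde v$ differ only where $\Theta_r=1$. By the minimality of $f$, the uniform convexity of $|\xi|^p$ for $p\geq2$, and \eqref{eq:step1}--\eqref{eq:step2},
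\[c\int|\nabla\tilde v-\nabla f|^p\leq\int W(\nabla\tilde v)-\int W(\nabla f)\lesssim\mathrm{Err}.\]
In $\mathrm{Err}$, bound $|\nabla f|^p$ by $C|\nabla\tilde v|^p+C|\nabla\tilde v-\nabla f|^p$. The second part is absorbed into the left side when $R_0$ is a sufficiently large power of $\ell$. For the first part, \eqref{eq:gradtilde} and \eqref{eq:interp} give $\int_{A_R}|\nabla\tilde v|^p\lesssim\cE(v;\{R/8\leq\delta\leq8R\})$. This proves \eqref{eq:approx}.
\end{proof}

\section{Regularity and convergence rates}\label{sec:rates}

We use several standard facts about the continuum equation. The comparison principle, the stability of solutions under uniform limits, and the removability of points for bounded solutions when $p\leq d$ can be found in \cite{HKM}. The interior gradient bound is in \cite{To}. We also use the following estimate \cite[Theorem 3.1]{DuM}. If $p\geq2$ and $\Div(|\nabla f|^{p-2}\nabla f)=0$ in $B_t$, then, for some $\gamma_0(d,p)>0$ and all concentric $B_{t'}\subset B_t$,
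\begin{equation}\label{eq:DM}
\inf_{\xi}\fint_{B_{t'}}|\nabla f-\xi|\leq C\Big(\frac{t'}t\Big)^{\gamma_0}\inf_{\xi}\fint_{B_t}|\nabla f-\xi|.
\end{equation}

\subsection{Interior estimates}

For balls $B_r$ with a common center, write $\|f\|_r=(\fint_{B_r}|f|^p)^{1/p}$ and
\[L(f;r)=\frac1r\inf_{c\in\R}\|f-c\|_r,\qquad D(f;r)=\frac1r\inf_{l\text{ affine}}\|f-l\|_r .\]
The following consequence of \eqref{eq:DM} is stated in the rescaled variables.

\begin{lemma}\label{lem:excess}
Let $f$ be a local minimizer of $\int W(\nabla f)$ in $B_r$, and let $0<\vartheta\leq\frac18$. Then
\[D(f;\vartheta r)\leq C\vartheta^{\gamma_0}D(f;r)+C_\vartheta(\eps r)^{1/p}L(f;r).\]
\end{lemma}

\begin{proof}
Let $\bar f$ solve the unweighted $p$-Laplace equation in $B_{r/2}$, with $\bar f=f$ on the boundary. The weight is constant on $B_r$ up to a factor $1+O(\eps r)$. Uniform convexity and the Caccioppoli inequality therefore give $\|\nabla f-\nabla\bar f\|_{r/2}\leq C(\eps r)^{1/p}L(f;r)$. So it suffices to prove $D(\bar f;\vartheta r)\leq C\vartheta^{\gamma_0}Y$, where $Y=D(\bar f;r/2)$.

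Let $l$ attain the infimum defining $Y$, and put $\xi=\nabla l$ and $X=\fint_{B_{r/4}}|\nabla\bar f-\xi|$. Subtract the equations of $\bar f$ and $l$, and test with $\theta^p(\bar f-l)$ for a cutoff $\theta$. By the inequalities of Young and Jensen,
\[|\xi|^{p-2}X^2+X^p\leq C\big(|\xi|^{p-2}Y^2+Y^p\big),\]
and so $X\leq CY$. By \eqref{eq:DM} and Campanato's criterion, the oscillation of $\nabla\bar f$ on $B_{\vartheta r}$ is at most $C\vartheta^{\gamma_0}X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We use the rescaled variables. We may assume that $R$ exceeds a large power of $\ell$, as otherwise both claims are trivial. Consider balls $B_r\subset B(x_0,R)$ about a point of $B(x_0,R/2)$, with $r\geq\ell^C$. Write $L(r)=L(Iv;r)$, $D(r)=D(Iv;r)$ and $G(r)=\langle v\rangle_{B_r}$.

Testing the graph equation with $\theta^p(v-c)$ gives the Caccioppoli inequality $\cE(v;B_{r/2})\lesssim r^{-p}\sum_{x\in B_{3r/4}}|v(x)-c|^p$. Together with \eqref{eq:interp}, this shows that
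\begin{equation}\label{eq:cacc}
G(r/2)\lesssim m/r\qquad\text{and}\qquad G(r/2)\lesssim L(r)+G(r)/r .
\end{equation}
Apply Theorem \ref{thm:approx}, with $O$ the complement of $B_r$ and with a power of two in $(r/8,r/4]$. By the Poincar\'e inequality, we obtain a continuum solution $f$ in $B_{r/2}$ with
\begin{equation}\label{eq:harm}
r^{-1}\|Iv-f\|_{r/2}\lesssim r^{-a/p}G(r).
\end{equation}
Combining this with Lemma \ref{lem:excess}, we find a constant $\vartheta\in(0,\frac1{16})$ such that
\begin{equation}\label{eq:decay}
D(\vartheta r)\leq\tfrac12D(r)+C(\eps r)^{1/p}L(r)+\tO(r^{-a/p})G(r).
\end{equation}

Let $r_j=\vartheta^jR/4$, for as long as $r_j\geq r_*$, where $r_*$ is a large power of $\ell$. Let $\Lambda_j=m/R+\max_{i\leq j}L(r_i)$, so that $\Lambda_0\leq Cm/R$. By \eqref{eq:cacc}, $G(r_0)\lesssim\Lambda_0$ and $G(r_{j+1})\leq\ell^C\Lambda_j+\frac12G(r_j)$. Hence $G(r_j)\lesssim\Lambda_j$, and \eqref{eq:decay} becomes
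\[D(r_{j+1})\leq\tfrac12D(r_j)+\omega_j\Lambda_j,\qquad\omega_j=C(\eps r_j)^{1/p}+\ell^Cr_j^{-a/p}.\]
We choose $r_*$ so that $\sum_j\omega_j\leq C$. The slopes of the best affine approximations at the scales $r_j$ and $r_{j+1}$ differ by at most $CD(r_j)$. Therefore
\[\Lambda_{j+1}\leq C\Lambda_0+C\sum_{i\leq j+1}D(r_i)\leq C\Lambda_0+C\sum_{i\leq j}\omega_i\Lambda_i .\]
The discrete Gronwall inequality gives $\Lambda_j\leq Cm/R$ for all $j$.

By the usual telescoping of averages, the means of $Iv$ over $B(x,r_*)$ and $B(y,r_*)$ differ by at most $Cm(|x-y|+r_*)/R$ for $x,y\in B(x_0,R/2)$. Since $r_*\lesssim1$ and $G(2r_*)\lesssim m/R$, \eqref{eq:interp} shows that $v(x)$ is within $\tO(m/R)$ of the first mean. This proves \eqref{eq:lip}.

For \eqref{eq:hom}, take $f$ from \eqref{eq:harm} with $B_r=B(x_0,R/2)$. Its oscillation on $B(x_0,R/4)$ is at most $m$, so $|\nabla f|\leq Cm/R$ on $B(x_0,R/5)$. Let $x\in\cC\cap B(x_0,R/8)$ and $1\leq t\leq R/20$. Averaging over $B(x,t)$, and using \eqref{eq:lip}, \eqref{eq:cacc} and \eqref{eq:harm}, gives
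\[|v(x)-f(x)|\lesssim m\big(t/R+(R/t)^{d/p}R^{-a/p}\big).\]
We choose $t=R^{1-\beta}$ with $\beta=a/(p+d)$.
\end{proof}

\subsection{Finitely many labels}\label{sec:labels}

We now return to the original units on $\T^d$, and write $\cE_n=\eps^{d-p}\cE$.

\begin{proof}[Proof of Corollary \ref{cor:collapse}]
By Borel--Cantelli, the conclusion of Theorem \ref{thm:local} holds almost surely for all large $n$. Take any sequence of admissible labels. Along a subsequence the label sets converge to a finite set, and by \eqref{eq:lip} the functions $u_n$ converge locally uniformly outside it. By \eqref{eq:hom} the limit is a bounded solution of \eqref{eq:pde}. Since $p\leq d$, it extends to a solution on $\T^d$, and so it is constant.
\end{proof}

In the rest of the section $p>d$. The next lemma improves the Morrey exponent $1-d/p$ to $\alpha$.

\begin{lemma}\label{lem:holder}
For admissible labels and all balls of radius $r\geq11\eps\ell$,
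\[\osc_{B(x,r)}u_n+\cE_n(u_n;B(x,r))\lesssim r^\alpha .\]
Moreover, $|u(x)-u(y)|\leq C|x-y|^\alpha$ for all $x,y\in\T^d$.
\end{lemma}

\begin{proof}
Since $u_n$ is $p$-harmonic outside $\mO$, there are numbers $\mu_z$ such that
\begin{equation}\label{eq:flux}
\frac{\eps^{d-p}}2\sum_{x,y}w_{xy}|\partial u_n|^{p-2}\partial u_n\,\partial\varphi=\sum_{z\in\mO}\mu_z\varphi(z)\qquad\text{for all }\varphi.
\end{equation}
Comparison with a Lipschitz extension of $g$ gives $\cE_n(u_n;\T^d)\lesssim1$. Taking for $\varphi$ a bump around one label then gives $|\mu_z|\lesssim1$.

Let $o(r)$ be the oscillation of $u_n$ on $B(x,r)$, and let $[t_1,t_2]$ be the interval spanned by its values on $B(x,r+\eps\ell)$. Take $\varphi=\min\{\max\{u_n,t_1\},t_2\}-t_1$ in \eqref{eq:flux}. All terms on the left are nonnegative, so
\[\cE_n(u_n;B(x,r))\lesssim o(r+\eps\ell).\]
For $11\eps\ell\leq r\leq\frac18$, Morrey's inequality and \eqref{eq:interp} now give
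\[o(r)^p\lesssim r^{p-d}\cE_n(u_n;B(x,r+10\eps\ell))\lesssim r^{p-d}o(2r).\]
Also $o(r)\leq1$ for all $r$. Since $p-d+\alpha=p\alpha$, the supremum $\Lambda$ of $o(r)/r^\alpha$ over $r\geq11\eps\ell$ satisfies $\Lambda^p\lesssim\Lambda+1$. Hence $\Lambda\lesssim1$. The same argument applies to $u$, for all radii and without powers of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We begin with the upper bound. Apply Theorem \ref{thm:approx} to $v=u_n$ and $O=\mO$. This gives $\tilde v$, and functions $f_r$ for $r=2^jr_0$, where $r_0=16\eps R_0$. Splitting the sum in \eqref{eq:approx} into dyadic shells around the labels and using Lemma \ref{lem:holder}, we get
\[\int_{\T^d}|\nabla\tilde v-\nabla f_r|^p\lesssim(\eps/r)^ar^\alpha+\eps^a\qquad\text{for } r_0\leq r\leq\sqrt d.\]
The function $\tilde v-f_r$ vanishes at the labels, and $1-\frac dp+\frac\alpha p=\alpha$. So by Morrey's inequality,
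\[|\tilde v-f_r|\lesssim r^\alpha(\eps/r)^{a/p}+\eps^{a/p}\lesssim\eps^{\min\{\alpha,\beta\}}\qquad\text{on }\{\delta\leq4r\}.\]
On this set $\tilde v=f_{2r}$, and outside it both $f_r$ and $f_{2r}$ solve \eqref{eq:pde}. By the comparison principle, $|f_{2r}-f_r|\lesssim\eps^{\min\{\alpha,\beta\}}$ on all of $\T^d$.

At the smallest scale, Lemma \ref{lem:holder} shows that on $\{\delta\leq2r_0\}$ both $\tilde v$ and $u$ are within $\tO(\eps^\alpha)$ of the nearest label value. By comparison again, $|f_{r_0}-u|\lesssim\eps^\alpha$ on $\T^d$. After $O(\log n)$ doublings of $r$, the set $\{\delta>2r\}$ is empty and $f_r=\tilde v$. Adding up, we obtain $|\tilde v-u|\lesssim\eps^{\min\{\alpha,\beta\}}$.

It remains to compare $\tilde v$ with $u_n$ at a vertex $x$, which we do with Theorem \ref{thm:approx}(i). If $\delta(x)\leq r_0$, the difference is $\tO(\eps^\alpha)$ by Lemma \ref{lem:holder}. Otherwise we use \eqref{eq:lip} in the ball of radius $\min\{\delta(x),\frac14\}$ about $x$, and find
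\[|\tilde v(x)-u_n(x)|\lesssim(\eps/\delta(x))^{2/3}\delta(x)^\alpha\lesssim\eps^{\min\{\alpha,2/3\}}.\]
This proves \eqref{eq:rate}.

We turn to the lower bound. Fix a small $t>0$. We claim that with high probability there are distinct $z,x\in\cC_n$ with $|z-x|\leq t\eps$, such that every neighbor of $z$ is joined to $x$ by a path in $B(z,C\eps)$ that has at most $C$ edges and avoids $z$. Here $C$ does not depend on $t$.

To see this, consider the cells in the proof of Lemma \ref{lem:regular}, increasing $k_0(d)$ if necessary. With probability at least $\frac12$, a given cell begins a chain of touching open cells that reaches distance $2\ell$. This event depends only on the numbers of points in the cells. Given these numbers, two points of the first cell are within distance $t$ with probability at least $ct^d$. Such a pair has the required property, because all nearby cells contain at least two points. There are $n/\ell^C$ disjoint balls of radius $3\eps\ell$ in which to attempt this, and in each the process is within $o(1)$ of a homogeneous one in total variation. The claim follows by independence.

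Choose $z'\in\cC_n$ with $|z-z'|\geq\frac14$, and set $g(z)=0$ and $g(z')=1$. By Lemma \ref{lem:holder}, the smoothing $S_Ru_n$ at the largest scale differs from $u_n$ by $o(1)$ at both labels. So \eqref{eq:liminf} with $\theta\equiv1$ and Morrey's inequality give $\cE_n(u_n;\T^d)\geq c$. Taking $\varphi=u_n-1$ in \eqref{eq:flux}, we obtain
\[\eps^{d-p}\sum_yw_{zy}u_n(y)^{p-1}=-\mu_z=\cE_n(u_n;\T^d)\geq c .\]
The degrees of a $k$-NN graph are at most $C(d)k$, so some neighbor $y$ of $z$ has $u_n(y)\geq c\eps^\alpha$. Since $u_n\geq0$, the equation at an unlabeled vertex $y_1$ implies, for each neighbor $y_2$,
\[\eta(1)\,(u_n(y_2)-u_n(y_1))_+^{p-1}\leq Cu_n(y_1)^{p-1},\]
and hence $u_n(y_2)\leq Cu_n(y_1)$. Following the path from $x$ to $y$ gives $u_n(x)\geq c\eps^\alpha$, with $c$ independent of $t$. On the other hand, $u(x)\leq C(t\eps)^\alpha$ by Lemma \ref{lem:holder}. Choosing $t$ small completes the proof.
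\end{proof}

\section{Conclusions}

We have shown that variational $p$-Laplacian learning on a $k$-NN graph does not need $k$ to grow with $n$. On the torus, for fixed $k\geq k_0(d)$, solutions are Lipschitz down to almost the scale of the graph and approach the continuum equation at an algebraic rate, away from the labels. For $p$ slightly above $d$, the worst-case error with finitely many separated labels is, up to logarithms, the error made next to a label. The limit depends on the data density, but for $p>d$ it does so in the direction opposite to the cluster assumption.

Several questions remain. The constants $k_0(d)$, $\beta$ and $p_*$ are not explicit, and we make no claim about a particular value such as $k=10$. The upper bounds use the size of $k$ only through the conclusion of Lemma \ref{lem:regular}. We do not know whether the rate $\eps^\alpha$ holds for every $p>d$. Finally, our proof relies on convexity and does not apply to the game-theoretic $p$-Laplacian with $2<p<\infty$.

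\end{document}
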